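# Deploying Internet Architectures When ISPs' Errors Scale with Their Size: A Tight Bound on the Benefit-Cost Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Xie, Lui and Calvert model the deployment of an Internet architecture as a game in which ISPs share revenue by the Shapley value and revise their decisions by logit response. If every flow needs at most $k$ ISPs and all ISPs have the same noise level, a benefit-cost ratio above $k$ at every ISP guarantees deployment as the noise vanishes. We ask: *how far does this guarantee extend when noise levels differ?* We consider fixed routes and no incremental deployment, and let each ISP's noise be proportional to its launching cost. For every fixed $k\ge3$, we prove that the worst-case ratio required on $n$ ISPs is $\Theta(n^{(k-2)/(k-1)})$. On a star with uniform traffic, the requirement rises from $3$ to $\sqrt{n/2}+O(1)$. The matching upper bound holds for every topology and traffic matrix. We also show that if noise levels differ by a factor of at most $\kappa$, the worst-case ratio lies between $1+(k-2)\kappa$ and $1+(k-1)\kappa$.

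## I. Introduction

Architectures such as IPv6 and DiffServ earn revenue on a flow only after several ISPs have upgraded. Ye et al. [1] quantify the resulting coordination problem. In their model, the ratio of benefits to launching costs must exceed a "degree of coordination" $\gamma$. This equals $k$ when every flow has $k$ critical ISPs, however large the network is.

One justification for this threshold is a logit process in which ISP $i$ misjudges its profit by an error of scale $\beta_i$. Lemma 4 of [1] gives the stationary distribution when all $\beta_i$ are equal. The discussion following it concludes that the potential maximizer is reached as the $\beta_i$ vanish. Equal $\beta_i$, however, means that a global carrier and a campus network make errors of the same dollar amount. It is at least as natural that they make errors of the same percentage.

To see the difference, consider one transit ISP with 2,773 customers, which gives as many ISPs as the larger experiment in [1]. All pairs of customers exchange equal traffic, and costs are proportional to traffic. With equal $\beta_i$, everyone deploys in the long run once benefits exceed three times the costs. With $\beta_i$ proportional to cost, nobody deploys even when benefits are 37 times the costs. One large error by the transit ISP undoes the deployment, while rebuilding it takes errors by many customers.

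This paper answers two questions:

- *How high can size-proportional errors push the required benefit-cost ratio?*
- *What ratio is enough on every network?*

Our contributions, all for fixed routes and no incremental deployment, are as follows.

- We construct networks with at most $n$ ISPs, and $k\ge3$ ISPs per flow, on which nobody deploys at ratio $\frac18 n^{(k-2)/(k-1)}$ (Theorem 1). For $k\ge4$ they use multipath routing. For the star we find the threshold up to an additive constant (Theorem 2).
- We prove that a ratio of $10^4k^2n^{(k-2)/(k-1)}$ at every ISP always suffices (Theorem 3). The process is not reversible in general, so no Gibbs formula is available. We show instead that the network repairs clusters of large errors much faster than they arrive.
- We determine the worst case within a factor of two when noise levels have bounded spread (Proposition 1). For $k\ge3$, no finite ratio works for all noise levels.

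Section II gives the model. Section III analyzes long-run decisions, and Section IV states the main bounds. Section V discusses related works and Section VI concludes. Proofs are in the Appendix.

## II. System Model

### A. Flows and Revenues

We use the setting of [1, Sec. IV-B]: routes are fixed, there is no incremental deployment, and the old architecture loses no revenue.

Let $\mathcal I$ be a set of $n$ ISPs. We identify a flow $f$ with its set of critical ISPs, and assume $1\le|f|\le k$. The flow yields a gain $\Delta_f>0$ if all its members deploy. The Shapley value gives each member $w_f=\Delta_f/|f|$, which we call the *weight* of $f$. When the set $S$ deploys, ISP $i$'s revenue from deploying is

$$x_i(S)=\sum_{f\ni i,\ f\subseteq S\cup\{i\}}w_f .$$

Let $b_i=x_i(\mathcal I)$ and $b(U)=\sum_{i\in U}b_i$. ISP $i$ has launching cost $c_i>0$.

**Definition 1.** An instance has *benefit-cost ratio* $R\ge1$ if $b_i\ge Rc_i$ for all $i$.

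In our lower-bound examples, $b_i=Rc_i$ and costs are proportional to traffic, as in the experiments of [1]. There $R$ also equals total benefit divided by total cost, and $\gamma=k$.

### B. The ISP's Decision Model

ISP $i$ has noise level $\beta_i=\beta\eta_i$, where its *scale* $\eta_i>0$ is fixed. In each step, a uniformly random ISP $i$ draws an independent standard logistic variable $\xi$. It then deploys if

$$\frac{x_i(S)-c_i}{\eta_i}+\beta\xi>0, \tag{1}$$

and otherwise does not deploy. This is Algorithm 1 of [1]. Let $\pi_\beta$ be the unique stationary distribution of the deploying set.

**Definition 2.** Deployment *succeeds* if $\pi_\beta(\mathcal I)\to1$ as $\beta\to0$. It *fails completely* if $\pi_\beta(\emptyset)\to1$.

We call the noise *proportional* if $\eta_i=c_i$ for all $i$. Let $R^*(n,k)$ be the infimum of those $R\ge1$ for which deployment succeeds, under proportional noise, in every instance with ratio $R$, at most $n$ ISPs, and at most $k$ ISPs per flow.

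## III. Analyzing ISPs' Long-Run Decisions

### A. Comparable Noise Levels

When all scales equal 1, we have $\pi_\beta(S)\propto e^{\Phi(S)/\beta}$ [1], [2], where

$$\Phi(S)=\sum_{f\subseteq S}w_f-\sum_{i\in S}c_i .$$

For nonempty $U$, the flows meeting $U$ weigh at least $b(U)/k$. Hence

$$\Phi(\mathcal I)-\Phi(\mathcal I\setminus U)\ge b(U)/k-b(U)/R .$$

So with equal scales, deployment succeeds whenever $R>k$. This guarantee degrades linearly in the spread of the scales.

**Proposition 1.** *Let $k\ge3$ and $\kappa\ge1$. If all $\eta_i\in[1,\kappa]$ and $R>1+(k-1)\kappa$, then deployment succeeds. For every $1\le R<1+(k-2)\kappa$, there is a single-flow instance with scales in $[1,\kappa]$ in which deployment fails completely.*

### B. Networks with a Hub

All our negative results follow from one condition.

**Lemma 1.** *Suppose every flow contains an ISP $o$ and at least one other ISP. Let $e_0,\dots,e_\ell>0$, with $\ell\le n-2$. Suppose that for all $i\ne o$ and $s\le\ell$,*

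$$\frac{c_i-x_i(S)}{\eta_i}\ge e_s\quad\text{whenever } |S\setminus\{i,o\}|=s .$$

*If $0\le(b_o-c_o)/\eta_o<e_0+\dots+e_\ell$, then deployment fails completely.*

The lemma compares one error that removes the hub with the many errors needed to start a deployment. Under proportional noise with $b_o=Rc_o$, the first has size $R-1$, however large the hub is.

## IV. Deployability: Theoretical Analysis

### A. A Lower Bound

Take layers $L_1,\dots,L_{k-1}$ of $m$ ISPs each, and a hub $o$. Connect consecutive layers completely, and connect $o$ to all of $L_{k-1}$. Each shortest path from $L_1$ to $o$ is a flow of weight $R/m^{k-2}$. The hub has cost $m$ and every other ISP has cost $1$. Thus $b_i=Rc_i$ for all $i$.

**Theorem 1.** *Let $k\ge3$, $0<\alpha\le1$ and $\eta_i=c_i^\alpha$. In the layered network, deployment fails completely whenever*

$$1\le R\le\tfrac12\big((k-2)m^\alpha\big)^{(k-2)/(k-1)} .$$

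So any positive power $\alpha\le1$ makes the requirement polynomial in the network size.

For $k=3$, the effect appears on a tree. The *star* has a hub $o$ and $m\ge3$ customers, with a flow $\{i,o,j\}$ of weight $R/(m-1)$ for each pair of customers. Each customer has cost $1$ and the hub has cost $m/2$.

**Theorem 2.** *On the star with proportional noise, let $\rho=\sqrt{(m-1)/2}$. Deployment fails completely if $1\le R\le\rho$, and succeeds if $R\ge\rho+3$.*

**Case 1: Consolidation of transit providers.** Let $m$ be even. Suppose $m$ customers spread uniform pairwise traffic evenly over $m/2$ transit ISPs. All ISPs then carry equal traffic and have equal costs, so $R>3$ suffices under proportional noise. Merging the transit ISPs produces the star. Total cost, total revenue and $\gamma$ are unchanged, but the required ratio becomes about $\sqrt{m/2}$.

### B. A Matching Upper Bound

**Theorem 3.** *Let $k\ge3$ and $R\ge10^4k^2n^{(k-2)/(k-1)}$. Deployment succeeds in every instance with $n$ ISPs and at most $k$ ISPs per flow whose scales satisfy $c_i\le\eta_i\le b_i/R$ for all $i$.*

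The theorem covers noise proportional to cost and noise proportional to full-deployment revenue.

**Corollary 1.** *For all $n\ge k\ge3$,*

$$\tfrac18\,n^{(k-2)/(k-1)}\le R^*(n,k)\le10^4k^2\,n^{(k-2)/(k-1)} .$$

The proof of Theorem 3 tracks sets of ISPs that withstand errors of a given size.

**Definition 3.** A set $A$ is a *$t$-core* if $x_i(A)\ge tb_i$ for all $i\in A$.

Unions of $t$-cores are $t$-cores, so every set $S$ contains a largest one, denoted $\operatorname{core}_t(S)$. Fix

$$\delta=\frac1{4k},\qquad \tau=\frac{3k}{R},\qquad q=\Big(\frac{4800k^5}{R}\Big)^{1/(k-2)} .$$

Breaking a $\delta$-core takes an error of order $R/k$. Breaking a $\tau$-core takes an error of at least $3k-1$.

**Lemma 2 (Repair).** *Assume $k\ge3$ and $q\le1$. Let $H\subseteq\mathcal I$, and let $A\ne\mathcal I$ be a $\delta$-core containing $\operatorname{core}_\delta(\mathcal I\setminus H)$. Then there are a set $Q$ with $|Q|\le k|H|+14kqn$, and $\tau$-cores $C_0\subseteq\dots\subseteq C_t$ with $t\le n$, such that:*

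1. *every $i\in C_0\setminus(A\cup Q)$ has $x_i(A\cup Q)\ge\tau b_i$;*
2. *$|C_j\setminus C_{j-1}|\le2k$ for $1\le j\le t$;*
3. *$\operatorname{core}_\delta(C_t)$ strictly contains $A$.*

Here $H$ is the set of ISPs that made large errors, and $A$ is what remains. Once $Q$ deploys by mistake, $C_0$ follows without further errors. Each later step needs at most $2k$ errors of size one, which is less than it takes to break a $\tau$-core. For fixed $k$ and small $H$, repair therefore costs about $nR^{-1/(k-2)}$, while a new large error costs about $R$. Equating the two gives the exponent $(k-2)/(k-1)$.

## V. Related Works

The deployment game and the threshold $\gamma$ are due to Ye et al. [1]. Their stationary formula for equal noise levels, which goes back to Blume [2], is unaffected by our results. We do not address their second selection argument, iterated dominance.

It is known that long-run selection depends on the error model [3]. Alós-Ferrer and Netzer [4] showed that logit response can miss the potential maximizer outside exact potential games. Unequal scales turn our game into a weighted potential game, so the possibility of failure is not new. Jackson and Watts [5] used a star to show that a central player can change selection under uniform mistakes. Arigapudi et al. [6] study miscoordination in large populations under heterogeneous noise that does not vanish. These works do not bound the payoff advantage that restores selection, and we know of no earlier tight bound of this kind for interactions among three or more players.

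The closest positive result is due to Peski [7], extended to heterogeneous rules by Newton [8]. In pairwise coordination, the risk-dominant action is stochastically stable on every network. This corresponds to $k=2$ and $R\ge2$. Corollary 1 shows that no size-independent analogue exists for $k\ge3$, and gives the order of growth that replaces it.

We borrow several techniques. Appendix A uses the radius-coradius idea of Ellison [9], and a comparison with a potential game as in Okada and Tercieux [10]. Cores are a hypergraph version of the cohesive sets of Morris [11]. Lemma 3 below is the standard planting argument, used for example by Mossel et al. [12].

## VI. Conclusion

When errors scale with ISP size, the degree of coordination alone does not determine deployability under logit response. For fixed $k\ge3$, the worst-case benefit-cost ratio is $\Theta(n^{(k-2)/(k-1)})$. The constant in our upper bound is large, and we have not optimized it. We leave open a matching upper bound for $\alpha<1$, and the exponent under unique shortest-path routing for $k\ge4$.

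## Appendix

Constants in $O(\cdot)$ and $\Omega(\cdot)$ below may depend on the instance, but not on $\beta$. For $z\ge0$ we use

$$\tfrac12e^{-z/\beta}\le\Pr[\beta\xi>z]=\Pr[\beta\xi\le-z]\le e^{-z/\beta}.$$

### A. Hubs and Lower Bounds

Let $\mathcal H$ be a set of states, and let $F$ be the stationary probability that a given step enters $\mathcal H$. This equals the probability that the step leaves $\mathcal H$. Suppose that from every state of $\mathcal H$, the chain leaves $\mathcal H$ within $n$ steps with probability at least $p$. A union bound over these steps gives

$$\pi_\beta(\mathcal H)\le nF/p. \tag{2}$$

**Proof of Lemma 1.** Let $p_s$ be the stationary probability that exactly $s$ ISPs other than $o$ deploy. For $s\le\ell$, the count moves from $s$ to $s+1$ with probability at most $e^{-e_s/\beta}$. It moves from $s+1$ to $s$ with probability at least $1/(2n)$. The stationary probabilities of the two transitions are equal, so

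$$p_{s+1}\le2n\,e^{-e_s/\beta}p_s .$$

Thus $p_1,\dots,p_\ell\to0$. Let $\mathcal H$ be the set of states with count above $\ell$. Then $F=O(e^{-(e_0+\dots+e_\ell)/\beta})$.

From any state, the hub may revise and withdraw, after which each other ISP revises and withdraws in turn. This has probability $\Omega(e^{-(b_o-c_o)/(\eta_o\beta)})$, because the others earn nothing without the hub. By (2), $\pi_\beta(\mathcal H)\to0$, so $p_0\to1$.

The hub earns nothing when the count is zero. Its stationary probability of deploying equals its probability of choosing to deploy at a revision, and so it also tends to zero. ∎

**Proof of Proposition 1.** For the negative part, take one flow of weight $R$ with $k$ members, each of cost $1$. Give one member $o$ scale $\kappa$ and the others scale $1$. Apply Lemma 1 with $e_0=\dots=e_{k-3}=1$.

For the positive part, let $\theta=(1+(R-1)/\kappa)/R$. For $0\le x\le b_i$,

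$$\frac{x-c_i}{\eta_i}\ge\min\Big\{x-\frac{b_i}R,\ \frac{x-b_i/R}{\kappa}\Big\}\ge\theta x-\frac{b_i}R .$$

The last inequality holds because the minimum is concave in $x$, and equality holds at $0$ and $b_i$.

Consider a second instance with weights $\theta w_f$, costs $b_i/R$ and unit scales. Its ratio is $\theta R>k$, so deployment succeeds in it. Run both chains from the same state with the same randomness. Since each $x_i$ is monotone, the original deploying set always contains the second one. ∎

**Proof of Theorem 1.** Suppose $s$ ISPs other than $i$ and $o$ deploy, where $i\ne o$. By the AM-GM inequality over the other $k-2$ layers,

$$x_i(S)\le R\Big(\frac{s}{(k-2)m}\Big)^{k-2}.$$

This is at most $1/2$ for $s\le s^*=(k-2)m(2R)^{-1/(k-2)}$. Take $\ell=\lfloor s^*\rfloor$ and all $e_s=1/2$, so that $\sum e_s>s^*/2$. The hub has $(b_o-c_o)/\eta_o<Rm^{1-\alpha}$. The hypothesis on $R$ is equivalent to $Rm^{1-\alpha}\le s^*/2$, so Lemma 1 applies. ∎

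**Proof of Theorem 2.** Let $e_s=1-Rs/(m-1)$ for integers $0\le s<(m-1)/R$, and let $E=\sum e_s$. Comparison with an integral gives

$$\rho^2/R\le E\le1+\rho^2/R .$$

If $R\le\rho$, then $R-1<E$ and Lemma 1 applies.

Now let $R\ge\rho+3$. From any state, the hub and then each customer may revise and deploy in turn. This has probability $\Omega(e^{-(1+E)/\beta})$. A step leaves $\mathcal I$ with probability at most $e^{-(R-1)/\beta}$. Since $1+E<2+\rho\le R-1$, applying (2) to the states other than $\mathcal I$ proves success. ∎

**Proof of Corollary 1.** Let $m=\lfloor(n-1)/(k-1)\rfloor$. Then $2m(k-1)\ge n$, so $(k-2)m\ge n/4$. Theorem 1 with $\alpha=1$ gives the lower bound, which is trivial if it is below 1. Theorem 3 gives the upper bound. ∎

### B. Proof of the Repair Lemma

We obtain $\operatorname{core}_t(S)$ by *peeling*: repeatedly delete an ISP $i$ whose flows inside the current set weigh less than $tb_i$. A flow inside $S$ is *destroyed* when its first member is deleted. Deleting $i$ destroys weight less than $tb_i$. No member of a $t$-core contained in $S$ is ever deleted.

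**Lemma 3 (Planting).** *Let a random set $Y$ contain each element $u$ of a finite set independently with probability $p_u>0$. Let $(E_g)$ be finitely many subsets, with positive weights $w_g$ of total $d$. Independently of $Y$, draw $G$ with $\Pr[G=g]=w_g/d$. Define*

$$Z(Y)=\sum_{g:\,E_g\subseteq Y}\frac{w_g}{\prod_{u\in E_g}p_u}.$$

*Then $d\Pr[Z(Y\cup E_G)<z]\le z$ for every $z>0$.*

**Proof.** The set $Y\cup E_g$ has the law of $Y$ conditioned on $E_g\subseteq Y$. Hence the left side equals $\mathbb E[Z(Y)\mathbf 1_{Z(Y)<z}]\le z$. ∎

**Proof of Lemma 2.** Put $\varepsilon=1/(40k)$, so that

$$q^{k-2}=k^2\tau/\varepsilon^2. \tag{3}$$

Since $q\le1$, we have $\tau\le\delta$. Let $U=\mathcal I\setminus A$, $D=b(U)$ and $\bar b=D/n$. Define

$$P=(H\cap U)\cup\{i\in U: b_i>\bar b/q\}.$$

Then $|P|\le|H|+qn$.

The flows meeting $U$ weigh at least $D/k$. The set $U\setminus H$ contains no nonempty $\delta$-core, since any such core would lie in $A$. By peeling, the flows inside $U\setminus H$ weigh at most $\delta D$.

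Let $\mathcal G_0$ consist of the flows that meet $U$ and are not inside $U\setminus H$. Its weight is at least $(1/k-\delta)D$. Each of its flows has at most $k-1$ members outside $A\cup P$.

**Step 1: A $\tau$-core containing most of $P$.** For $f\in\mathcal G_0$, designate one member of $f\setminus(A\cup P)$ as *free*, if that set is nonempty. Let $f^-$ be the rest of that set. Then $|f^-|\le k-2$.

Let $X_0$ contain each member of $U$ independently with probability $q$. For $j\in P$, let $d_j$ be the weight of the $\mathcal G_0$-flows through $j$. If $d_j>0$, independently draw one such flow $g_j$ in proportion to weight. Put $X=X_0\cup\bigcup_j g_j^-$.

Call $f\in\mathcal G_0$ *ready* if $f^-\subseteq X$. Call $j\in P$ *poor* if its ready flows weigh less than $\varepsilon q^{k-2}b_j$. Apply Lemma 3 to the sets $f^-$ of the flows through $j$. If $j$ is poor, then $Z(X_0\cup g_j^-)<\varepsilon b_j$. Hence

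$$d_j\Pr[j\text{ poor}]\le\varepsilon b_j .$$

By Markov's inequality, we can fix an outcome with $|X_0|\le3qn$ and $\sum_{j\text{ poor}}d_j\le3\varepsilon D$.

Starting from $\mathcal I$, repeatedly delete a member $i$ of $U$ whose ready flows inside the current set weigh less than $\tau b_i$. The remaining set $A_1\supseteq A$ is a $\tau$-core. The destroyed ready flows weigh at most $\tau D$.

Every ready flow through a deleted ISP is destroyed, and each flow has at most $k$ members. So the deleted members of $P$ that are not poor have total $b$-value at most

$$\frac{k\tau D}{\varepsilon q^{k-2}}\le\varepsilon D .$$

Let $\mathcal G_1$ consist of the flows of $\mathcal G_0$ that avoid $P\setminus A_1$. Its weight is at least $(1/k-\delta-4\varepsilon)D$.

Put $Q_1=P\cup X$, so that $|Q_1|\le k|H|+2kqn$. An ISP $i\in A_1\setminus(A\cup Q_1)$ is the free member of every ready flow through it. The other members of these flows lie in $A\cup Q_1$. Therefore

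$$x_i(A\cup Q_1)\ge\tau b_i\qquad\text{for all } i\in A_1\setminus(A\cup Q_1). \tag{4}$$

**Step 2: A small set that supports most flows.** For $f\in\mathcal G_1$, write $f^\circ=f\setminus A_1$. This set avoids $P$ and has at most $k-1$ members. Let $J=\bigcup_{f\in\mathcal G_1}f^\circ$, and for $Y\subseteq J$ define

$$\Gamma(Y)=\operatorname{core}_\tau(A_1\cup Y)\supseteq A_1 .$$

Call $f\in\mathcal G_1$ *good for $Y$* if $f\subseteq\Gamma(Y\cup f^\circ)$. Goodness is preserved when $Y$ grows. Let $B(Y)$ be the weight of the flows of $\mathcal G_1$ that are not good for $Y$.

For $j\in J$, now let $d_j$ be the weight of the $\mathcal G_1$-flows through $j$, and put

$$a_j=\max(b_j,\bar b),\qquad p_j=qa_j/\bar b\in[q,1].$$

Then $\sum a_j\le2D$, $\sum p_j\le2qn$ and $d_j/p_j\le\bar b/q$.

Let $Y_0$ contain each $j\in J$ independently with probability $p_j$. For every $j\in J$, independently draw a $\mathcal G_1$-flow $g_j$ through $j$ in proportion to weight. Put $Y=\bigcup_{j\in Y_0}g_j^\circ$. Then $Y_0\subseteq Y$ and $|Y|\le k|Y_0|$.

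Let $Y^{-j}$ be the same union with the index $j$ omitted. It is independent of $g_j$ and of the event $j\in Y_0$. A union bound and the monotonicity of $\Gamma$ give

$$\mathbb E B(Y)\le\sum_{j\in J}\ \sum_{f\in\mathcal G_1:\,j\in f}w_f\Pr[j\notin\Gamma(Y^{-j}\cup f^\circ)]=\sum_{j\in J}d_j\Pr[j\notin\Gamma(Y)\mid j\in Y_0]. \tag{5}$$

For $f\in\mathcal G_1$ with $f^\circ\neq\emptyset$, define the normalized weight $\hat w_f=w_f/\max_{u\in f^\circ}a_u$. Call $j\in J$ *weak* if

$$\sum_{f\in\mathcal G_1:\ j\in f^\circ\subseteq Y_0\cup g_j^\circ}\hat w_f<\varepsilon q^{k-2}.$$

Since $j\in g_j^\circ$, this event is independent of the event $j\in Y_0$.

If $j\in f^\circ$ and $v$ maximizes $a_v$ over $f^\circ$, then

$$\prod_{u\in f^\circ\setminus\{j\}}p_u=\frac{a_v}{a_j}\prod_{u\in f^\circ\setminus\{v\}}p_u\ge\frac{a_v}{a_j}\,q^{k-2}.$$

Apply Lemma 3 to the sets $f^\circ\setminus\{j\}$ of the flows through $j$. By the last inequality, weakness implies that the planted value of $Z$ is below $\varepsilon a_j$. Therefore

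$$d_j\Pr[j\text{ weak}]\le\varepsilon a_j. \tag{6}$$

Now peel $A_1\cup Y$ to $\Gamma(Y)$. Only members of $Y$ are deleted. Deleting $u$ destroys $\mathcal G_1$-flows of normalized weight less than $\tau b_u/a_u\le\tau$. So the total normalized weight destroyed is at most $\tau k|Y_0|$.

Each member of $Y_0\setminus\Gamma(Y)$ that is not weak lies in destroyed flows of normalized weight at least $\varepsilon q^{k-2}$. By (3), the number of such members is at most

$$\frac{k^2\tau|Y_0|}{\varepsilon q^{k-2}}=\varepsilon|Y_0| .$$

Split each term of (5) according to whether $j$ is weak. Using (6) and $d_j/p_j\le\bar b/q$, we obtain

$$\mathbb E B(Y)\le\varepsilon\sum_j a_j+\frac{\bar b}{q}\,\varepsilon\,\mathbb E|Y_0|\le4\varepsilon D .$$

By Markov's inequality, fix $Y$ with $B(Y)\le12\varepsilon D$ and $|Y|\le6kqn$.

**Step 3: Making each addition small.** Among the sets $Y^*$ with $Y\subseteq Y^*\subseteq J$, choose one maximizing $|\Gamma(Y^*)|-2|Y^*|$. Comparing it with $Y$ gives

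$$2(|Y^*|-|Y|)\le|\Gamma(Y^*)|-|\Gamma(Y)|\le|Y^*| .$$

Hence $|Y^*|\le12kqn$. Comparing it with $Y^*\cup f^\circ$ gives

$$|\Gamma(Y^*\cup f^\circ)\setminus\Gamma(Y^*)|\le2k\qquad\text{for all } f\in\mathcal G_1. \tag{7}$$

Set $Q=Q_1\cup Y^*$ and $C_0=\Gamma(Y^*)$. The size bound on $Q$ holds, and (4) gives property 1.

Add the $\tau$-cores $\Gamma(Y^*\cup f^\circ)$ to $C_0$ one at a time, skipping those that add nothing. This produces $C_1,\dots,C_t$ with $t\le n$, and (7) gives property 2.

The set $C_t$ contains $A$ and every flow that is good for $Y$. These flows meet $U$ and weigh at least

$$(1/k-\delta-16\varepsilon)D=\frac{7D}{20k}>\delta D .$$

Peeling $C_t$ to its $\delta$-core deletes only members of $U$, so it destroys weight at most $\delta D$. Some flow meeting $U$ therefore survives, which proves property 3. ∎

### C. Proof of Theorem 3

By (1) and $c_i\le\eta_i\le b_i/R$, a revising ISP deploys whenever

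$$R\,x_i(S)/b_i-1+\beta\xi>0 .$$

We classify steps by $\xi$ alone, independently of the state. A step is

- a *push* if $\beta\xi>1$;
- a *slip* if $\beta\xi\le1-\tau R=1-3k$;
- a *shock* if $\beta\xi\le1-\delta R$.

A pushed ISP deploys. A deployed $\tau$-core stays deployed until one of its members has a slip. A deployed $\delta$-core stays deployed until one of its members has a shock.

From any state, $n$ pushes reach $\mathcal I$ with probability $\Omega(e^{-n/\beta})$. A step leaves $\mathcal I$ with probability at most $e^{-(R-1)/\beta}$. So (2) proves the theorem if $R>n+1$. From now on, assume $R\le n+1$.

**Parameters.** For $k\ge3$ we have $10^{4(k-1)}\ge4800k^3\,336^{k-2}$. The hypothesis on $R$ therefore gives

$$q\le\frac{R}{336k^2n}<1 .$$

Put $h=\lfloor8k(n+1)/R\rfloor$ and $L=kh+14kqn$. Using also $R\ge10^4k^2\sqrt n$, each of $kh$, $14kqn$ and $2k+3$ is at most $R/(24k)$. Consequently

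$$L+2k+3\le\delta R/2,\qquad (h+1)\,\delta R/2>n+1. \tag{8}$$

**Blocks.** A *block* consists of $\lceil e^{(2k+1)/\beta}\rceil$ steps. Take any pair $(A,H)$ as in Lemma 2 with $|H|\le h$, and fix the sets that the lemma provides. Let $\mathcal E_{A,H}$ be the following event on a block.

- The first steps push the members of $Q$. The next steps let each member of $C_0\setminus(A\cup Q)$ revise with $\xi\ge0$.
- The rest of the block has no slip. For $j=1,\dots,t$ in order, it contains a run of consecutive pushes of the members of $C_j\setminus C_{j-1}$.

The first part has probability $\Omega(e^{-L/\beta})$. The second part is independent of the first, and its probability tends to one. Indeed, the expected number of slips is $O(e^{(2k+1-(3k-1))/\beta})\to0$. Also, in each of $t$ equal portions of the remainder, the required run has $\Omega(e^{(2k+1)/\beta})$ independent trials. Each trial succeeds with probability $\Omega(e^{-2k/\beta})$.

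On $\mathcal E_{A,H}$, a block that starts with $A$ deployed ends with $C_t$ deployed. In particular, it ends with a strictly larger $\delta$-core deployed.

**Windows.** A *round* consists of $\lceil e^{(L+1)/\beta}\rceil$ blocks, and a *window* consists of $n$ rounds. Call a window *rich* if, for every pair $(A,H)$ above, each of its rounds contains a block satisfying $\mathcal E_{A,H}$. There are at most $4^n$ pairs, so a window fails to be rich with probability $\exp(-\Omega(e^{1/\beta}))$.

Suppose a rich window has no shock and starts with $\operatorname{core}_\delta(\mathcal I\setminus H)$ deployed, where $|H|\le h$. Then each round enlarges the deployed $\delta$-core until it equals $\mathcal I$. So the window ends in state $\mathcal I$.

A window has $O(e^{(L+2k+2)/\beta})$ steps. By (8), its expected number of shocks is $O(e^{-\delta R/(2\beta)})$.

**The stationary distribution.** Start the chain from $\pi_\beta$ and run it for $W=\lceil e^{(n+1)/\beta}\rceil$ windows. With probability tending to one, the following four events all hold.

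(a) Every window is rich.

(b) The last window has no shock.

(c) No $h+1$ consecutive windows contain more than $h$ shocks. By a union bound, this fails with probability $O(We^{-(h+1)\delta R/(2\beta)})$, which tends to zero by (8).

(d) Some window before the last ends with $n$ consecutive pushes, one for each ISP. Each window does so independently with probability $\Omega(e^{-n/\beta})$.

By (d), some window ends in state $\mathcal I$. Suppose a window other than the last ends in $\mathcal I$. Consider the maximal run of immediately following windows that each contain a shock; this run may be empty.

By (c), the run has at most $h$ windows and at most $h$ shocks. Let $H$ be the set of ISPs that receive these shocks. Then $\operatorname{core}_\delta(\mathcal I\setminus H)$ stays deployed throughout the run. By (b), the run is followed by a window without shocks. By (a), that window ends in $\mathcal I$.

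By induction, the last window ends in $\mathcal I$. The final state has law $\pi_\beta$, so $\pi_\beta(\mathcal I)\to1$. ∎

## References

[1] L. Ye, H. Xie, J. C. S. Lui and K. L. Calvert, "Quantifying deployability & evolvability of future Internet architectures via economic models," arXiv:1808.01787.

[2] L. Blume, "The statistical mechanics of strategic interaction," *Games Econ. Behav.*, 1993.

[3] J. Bergin and B. Lipman, "Evolution with state-dependent mutations," *Econometrica*, 1996.

[4] C. Alós-Ferrer and N. Netzer, "The logit-response dynamics," *Games Econ. Behav.*, 2010.

[5] M. Jackson and A. Watts, "On the formation of interaction networks in social coordination games," *Games Econ. Behav.*, 2002.

[6] S. Arigapudi, Y. Heller and A. Schreiber, "Heterogeneous noise and stable miscoordination," arXiv:2305.10301.

[7] M. Peski, "Generalized risk-dominance and asymmetric dynamics," *J. Econ. Theory*, 2010.

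[8] J. Newton, "Conventions under heterogeneous behavioural rules," *Rev. Econ. Stud.*, 2021.

[9] G. Ellison, "Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution," *Rev. Econ. Stud.*, 2000.

[10] D. Okada and O. Tercieux, "Log-linear dynamics and local potential," *J. Econ. Theory*, 2012.

[11] S. Morris, "Contagion," *Rev. Econ. Stud.*, 2000.

[12] E. Mossel, J. Niles-Weed, N. Sun and I. Zadik, "A second moment proof of the spread lemma," arXiv preprint, 2022.
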